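# Instability Margins of Node-Based Adaptive Signum Protocols for Generalized Linear Multiagent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The node-based adaptive algorithm of Liu, Jiang, Zhang, and Mei couples linear agents through a signum term alone, and its consensus result is stated for Hurwitz agents. This paper studies how far that hypothesis can be relaxed on connected undirected graphs, with damping parameters common to all agents. Under a Riccati feedback, arbitrary stabilizable agents reach consensus with convergent gains once the algebraic connectivity exceeds an explicit threshold. For agents with identity input and feedback matrices, the largest tolerable norm of the system matrix is determined within a factor of ten, for every graph and every damping. No feedback matrix works on all graphs if the agents are exponentially unstable or are chains of at least three integrators. An example with the undamped law shows that a network can diverge although each Laplacian mode, excited alone, reaches consensus in finite time. The results concern consensus and not the optimality of its value.

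## 1. Introduction

Adaptive coupling gains are the standard means of making a consensus protocol independent of the algebraic connectivity $\lambda_2$ of the network. For instance, in [1, 2], a linear coupling whose gain integrates the squared disagreement synchronizes stabilizable linear agents without knowledge of $\lambda_2$. In [3], a signum term is added to reject a bounded input. In [4, 5], adaptive signum terms are used for distributed optimization. Recent adaptive designs can be found in [6, 7].

In [8], Liu, Jiang, Zhang, and Mei proposed two algorithms with a damping term in the gain law. Their edge-based algorithm contains both a linear and a signum coupling, and it is stated under a Riccati inequality that every stabilizable agent can satisfy. Their node-based algorithm is simpler. It contains only the signum coupling, and its gain integrates the absolute disagreement. It is stated only for Hurwitz agents. One may ask whether this restriction comes from the proof or from the protocol.

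Known limitations of related controllers do not decide the question. A signum term with constant gain is bounded, so it cannot globally stabilize an exponentially unstable plant. Relay and saturated linear feedback also fail for chains of three or more integrators [9, 10]. Linear consensus of order three or more is known to lose stability as $\lambda_2\to0$ [11]. The protocol of [8], however, is nonlinear, and its gain has no a priori bound. For a single plant, the difficulty that state-dependent uncertainty poses for adaptive switching gains is treated in [12] by changing the structure of the gain.

Here the protocol is left unchanged. With common damping parameters and inputs whose differences are bounded, we obtain the following results.

1. Every stabilizable agent, with a Riccati feedback, is synchronized on all graphs with sufficiently large $\lambda_2$ (Theorem 6 and Corollary 7). We know of no earlier global consensus result for exponentially unstable agents under this protocol.
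2. For identity input and feedback matrices, the tolerable norm of the system matrix lies between $\beta/5$ and $2\beta$ on every connected graph. Here $\beta$ is the positive root of an explicit cubic in which $\lambda_2$ and the damping appear (Theorem 10).
3. For exponentially unstable agents, and for chains of at least three integrators, every feedback matrix fails on all graphs with small $\lambda_2$ (Theorem 12).
4. For the undamped law, a mode-by-mode analysis does not give the exact threshold (Theorem 14).

Sections 2 and 3 fix the notation and the problem. Section 4 proves the convergence result, and Section 5 proves the lower bounds. Section 6 constructs the example, and Section 7 concludes.

## 2. Notations and Preliminaries

The symbols $\|\cdot\|_1$, $\|\cdot\|$, and $\|\cdot\|_\infty$ stand for the usual vector norms and the matrix norms they induce. The vector of ones is $\mathbf 1$. For $s\in\mathbb R^q$, the set $\operatorname{Sgn}(s)$ consists of the vectors whose $k$th entry is the sign of $s_k$ if $s_k\ne0$ and is any number in $[-1,1]$ otherwise. Thus, if $\zeta\ge0$ and $f\in\zeta\operatorname{Sgn}(s)$, then $s^Tf=\zeta\|s\|_1$ and $\|f\|_\infty\le\zeta$.

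**Assumption 1.** The graph $G$ is undirected, unweighted, and connected, and it has $m\ge2$ nodes.

The neighbors of node $i$ form the set $N_i$. The Laplacian $L$ is positive semidefinite, its kernel is spanned by $\mathbf 1$, and its smallest positive eigenvalue is $\lambda_2$.

**Lemma 2** (see [13]). *A square-integrable function on $[0,\infty)$ with bounded derivative tends to zero.*

**Lemma 3** (see [14, Section 1.4]). *Let $F$ be upper semicontinuous with compact convex values. Suppose that uniformly Lipschitz functions $x_k$ converge uniformly to $x$ on $[0,T]$, and that the distance from $(x_k(t),\dot x_k(t))$ to the graph of $F$ tends to zero for almost every $t$. Then $\dot x\in F(x)$ almost everywhere.*

## 3. Problem Formulation

Let $B\in\mathbb R^{l\times l}$, $0\ne C\in\mathbb R^{l\times q}$, and $P\in\mathbb R^{q\times l}$. The node-based closed loop [8, (29)–(32)] is

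$$\dot y_i=By_i+C(\psi_i-f_i),\qquad f_i\in\zeta_i\operatorname{Sgn}(s_i),\qquad s_i=P\sum_{j\in N_i}(y_i-y_j),\tag{1}$$

$$\dot\zeta_i=p_i-\sigma(\zeta_i-\tilde\zeta_i),\qquad \dot{\tilde\zeta}_i=\rho(\zeta_i-\tilde\zeta_i),\qquad p_i=\|s_i\|_1.\tag{2}$$

The parameters $\sigma\ge0$ and $\rho>0$ are common to all agents, and $\zeta_i(0)\ge\tilde\zeta_i(0)\ge0$. The case $\sigma=0$ is the undamped law. Vectors without a subscript are stacked over the agents.

**Assumption 4.** The inputs $\psi_i(t)$ are measurable and locally bounded, and $\|\psi_i(t)-\psi_j(t)\|_\infty\le\eta$ for some $\eta<\infty$ and all $i,j,t$.

In [8], the terms $\psi_i$ carry the local costs, and a bound of this form along the trajectory is what the consensus proof uses. All our negative results hold with $\psi_i=0$.

Solutions are absolutely continuous functions satisfying (1)–(2) almost everywhere. They exist for all $t\ge0$, because the right-hand side is upper semicontinuous, has compact convex values, and grows linearly. They include the Filippov solutions. We say that the protocol *synchronizes* $G$ if $y_i-y_j\to0$ for all $i,j$, for every solution and all admissible initial values and inputs.

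With $P=C^TQ$ and $Q>0$, the node-based result [8, Theorem 9] assumes $QB+B^TQ<0$. The edge-based result [8, Theorem 7] assumes only

$$QB+B^TQ-QCC^TQ<0,\tag{3}$$

which has a solution $Q>0$ whenever $(B,C)$ is stabilizable.

To describe the gain law, put $\nu=\rho+\sigma$, $\theta=\rho/\nu$, $w=\zeta+(\sigma/\rho)\tilde\zeta$, and $v=\zeta-\tilde\zeta$. Then (2) becomes

$$\zeta=\theta w+(1-\theta)v,\qquad \dot w=p,\qquad \dot v=p-\nu v,\tag{4}$$

and the initial condition becomes $0\le v(0)\le w(0)$. With zero initial gains, $\zeta$ is the convolution of $p$ with $\kappa(t)=\theta+(1-\theta)e^{-\nu t}$. The Laplace transform of this kernel is

$$\hat\kappa(z)=\frac\theta z+\frac{1-\theta}{z+\nu}=\frac{z+\rho}{z(z+\nu)}.$$

For $\lambda>0$, let $\beta(\lambda)$ be the unique positive root of

$$\beta=\lambda\hat\kappa(\beta),\qquad\text{that is,}\qquad \beta^2(\beta+\rho+\sigma)=\lambda(\beta+\rho).\tag{5}$$

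It is increasing in $\lambda$ and unbounded.

## 4. Consensus of Unstable Agents

We begin with three properties of the gain law. Fix $T>0$; all integrals without limits in this section are over $[0,T]$.

**Lemma 5.** *Let $\beta>0$, let $\dot W=p-\beta W$ with $W(0)=0$, and put $J=\int\zeta^Tp$ and $H=\int W^Tp$. Then*

$$\beta\hat\kappa(\beta)H\le J,\qquad \int W^T\zeta\le\frac{2J}\beta,\qquad \|w(T)-w(0)\|^2\le\frac{2J}\theta.\tag{6}$$

*Proof.* The entries of $p$, $w$, $v$, and $W$ are nonnegative. Since $w\ge W$, we have $\int w^Tp\ge H$.

Let $v^0$ solve $\dot v^0=p-\nu v^0$ with $v^0(0)=0$, so that $v\ge v^0$. If $\nu\le\beta$, then $v^0\ge W$ and $\int v^Tp\ge H$. If $\nu>\beta$, extend $p$ by zero outside $[0,T]$ and let $\hat p$ be its Fourier transform. Plancherel's theorem gives

$$\int (v^0)^Tp=\frac1{2\pi}\int_{\mathbb R}\frac{\nu\|\hat p\|^2}{\nu^2+\omega^2}\,d\omega\ \ge\ \frac\beta\nu\cdot\frac1{2\pi}\int_{\mathbb R}\frac{\beta\|\hat p\|^2}{\beta^2+\omega^2}\,d\omega=\frac\beta\nu H.$$

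In both cases $\int v^Tp\ge\beta H/(\beta+\nu)$. The first inequality now follows from (4).

Next, $(W^Tv)^{\cdot}=v^Tp+W^Tp-(\beta+\nu)W^Tv$. Integrating this identity and its analogue for $w$, we get

$$\int W^Tv\le\frac{\int v^Tp+H}{\beta+\nu},\qquad \int W^Tw\le\frac{\int w^Tp+H}{\beta}.$$

Hence $\int W^T\zeta\le J/\beta+\hat\kappa(\beta)H\le2J/\beta$.

Finally, $J\ge\theta\int(w-w(0))^T\dot w$, which is the third inequality. □

**Theorem 6.** *Under Assumptions 1 and 4, let $P=C^TQ$, where $Q>0$ and $\alpha,\delta>0$ satisfy*

$$QB+B^TQ\le2\alpha\,QCC^TQ-2\delta Q.\tag{7}$$

*Put $r=\|PC\|_\infty$, $b=\|PBQ^{-1/2}\|$, and $\beta=\beta(r\lambda_2)$. If*

$$\Theta:=\frac{3\alpha r}{\beta}+\frac{2\alpha^2r^2}{\beta^2}+\frac{\alpha^2b^2r}{2\delta\beta^3}<1,\tag{8}$$

*then the protocol synchronizes $G$. Moreover, for each $i$, the gains $\zeta_i$ and $\tilde\zeta_i$ converge to a common finite limit.*

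*Proof.* Define

$$e=(L^{1/2}\otimes Q^{1/2})y,\qquad x=(L^{1/2}\otimes P)y.$$

Then $s=(L^{1/2}\otimes I_q)x$. Since $PC=C^TQC$ is symmetric, $\|PC\|\le r$, and so $\|x\|^2\le r\|e\|^2$.

Because $L^{1/2}\mathbf 1=0$, we may subtract $\psi_1$ from every $\psi_i$ in the equations for $e$ and $x$. Thus we can assume $\|\psi_i\|_\infty\le\eta$. By (6),

$$\int\mathbf 1^Tp\le\mu\sqrt J,\qquad \mu=\sqrt{2m/\theta}.$$

Differentiating $\frac12\|e\|^2$ and using (7), we obtain

$$\tfrac12\|e(T)\|^2+\delta\int\|e\|^2+J\le\tfrac12\|e(0)\|^2+\alpha\int\|x\|^2+\eta\mu\sqrt J.\tag{9}$$

The main step is to bound $\int\|x\|^2$ in terms of $J$. Let $\dot X=x-\beta X$ with $X(0)=0$, and put $S=(L^{1/2}\otimes I_q)X$. Then $\dot S=s-\beta S$, so $\|S_i\|_1\le W_i$. Since $X$ lies in the range of $L^{1/2}\otimes I_q$,

$$\lambda_2\|X\|^2\le\|S\|^2\le\|W\|^2.$$

From this, (6), and $\beta=r\lambda_2\hat\kappa(\beta)$, we have

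$$\int X^Tx=\tfrac12\|X(T)\|^2+\beta\int\|X\|^2\le\frac1{\lambda_2}\Big(\tfrac12\|W(T)\|^2+\beta\int\|W\|^2\Big)=\frac H{\lambda_2}\le\frac{rJ}{\beta^2}.\tag{10}$$

By (1),

$$\dot x=g+(L^{1/2}\otimes PC)(\psi-f),\qquad g=(I_m\otimes PBQ^{-1/2})e,$$

where $\|g\|\le b\|e\|$. Therefore

$$\frac d{dt}X^Tx=\|x\|^2-\beta X^Tx+X^Tg+\sum_iS_i^TPC(\psi_i-f_i).$$

The last sum is at most $rW^T(\zeta+\eta\mathbf 1)$ in absolute value, and $\int\mathbf 1^TW\le\beta^{-1}\int\mathbf 1^Tp$. Integrating and applying (6) and (10), we find

$$\int\|x\|^2\le X(T)^Tx(T)+\frac{3r}\beta J+b\int\|X\|\,\|e\|+\frac{r\eta\mu}\beta\sqrt J.\tag{11}$$

Young's inequality and (10) give

$$\alpha X(T)^Tx(T)\le\tfrac14\|e(T)\|^2+\alpha^2r\|X(T)\|^2\le\tfrac14\|e(T)\|^2+\frac{2\alpha^2r^2}{\beta^2}J,$$

$$\alpha b\int\|X\|\,\|e\|\le\frac\delta2\int\|e\|^2+\frac{\alpha^2b^2r}{2\delta\beta^3}J.$$

Substituting these estimates and (11) into (9) yields

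$$\tfrac14\|e(T)\|^2+\frac\delta2\int\|e\|^2+(1-\Theta)J\le\tfrac12\|e(0)\|^2+\Big(1+\frac{\alpha r}\beta\Big)\eta\mu\sqrt J.$$

By (8), the quantities $J$, $\|e(T)\|$, and $\int\|e\|^2$ are bounded independently of $T$. By (6), the nondecreasing vector $w$ converges. Hence $\zeta$ and $\dot e$ are bounded, and Lemma 2 gives $e\to0$. This is consensus.

It follows that $p\to0$ and $v\to0$. Thus $\zeta$ and $\tilde\zeta$ both converge to $\theta w(\infty)$. □

**Corollary 7.** *Let $Q>0$ satisfy (3), and let $P=C^TQ$. There is $\Lambda<\infty$, depending only on $B,C,Q,\sigma,\rho$, such that the protocol synchronizes every connected graph with $\lambda_2\ge\Lambda$. If also $QB+B^TQ\le0$, it synchronizes every connected graph.*

*Proof.* Inequality (7) holds with $\alpha=1/2$ and some $\delta>0$, and $\Theta\to0$ as $\lambda_2\to\infty$. If $QB+B^TQ\le0$, then (7) also holds with $(\varepsilon\alpha,\varepsilon\delta)$ for $0<\varepsilon\le1$. On any fixed graph this makes $\Theta=O(\varepsilon)$. □

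**Remark 8.** The usual Lyapunov argument stops at (9), where the term $\alpha\int\|x\|^2$ must be discarded. The cross term $X^Tx$ is modeled on the familiar multiplier for damped second-order systems. It shows that the signum coupling itself supplies quadratic dissipation.

Replacing $P$ by $\gamma P$ is equivalent to replacing $L$ by $\gamma L$, and the proof is unaffected. Thus $P=\gamma C^TQ$ synchronizes a given graph whenever $\gamma\lambda_2\ge\Lambda$. The next section shows that this use of global information cannot be avoided in general.

## 5. Lower Bounds

The protocol is nonlinear, but it has solutions confined to a single Laplacian mode.

**Lemma 9.** *Let $L\phi=\lambda\phi$ with $\lambda>0$ and $\phi\ne0$. Suppose that $\xi(t)\in\mathbb R^l$ and the scalars $w(t),v(t)$, with $0\le v(0)\le w(0)$, satisfy*

$$\begin{gathered}\dot\xi=B\xi-Cf,\qquad f\in\zeta\operatorname{Sgn}(P\xi),\qquad\zeta=\theta w+(1-\theta)v,\\ \dot w=\lambda\|P\xi\|_1,\qquad\dot v=\lambda\|P\xi\|_1-\nu v.\end{gathered}\tag{12}$$

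*Then $y_i=\phi_i\xi$, $w_i=|\phi_i|w$, and $v_i=|\phi_i|v$ solve (1) and (4) with $\psi=0$. This solution reaches consensus only if $\xi\to0$.*

*Proof.* We have $s_i=\lambda\phi_iP\xi$, so $f_i=\phi_if$ belongs to $\zeta_i\operatorname{Sgn}(s_i)$. The equations follow by substitution. The vector $\phi$ is not constant, which gives the last assertion. □

A Filippov solution of (12) lifts in this way to a Filippov solution of the network. Indeed, the sign patterns occurring on open sets near $\xi$ also occur on open sets near $\phi\otimes\xi$ for the agents with $\phi_i\ne0$, and the other agents have zero gain. The results of this section therefore do not depend on our broader notion of solution.

Take $C=P=I_l$. Define the *instability margin* $\mathcal M(G)$ as the supremum of the numbers $a$ such that the protocol synchronizes $G$ for every $B$ with $\|B\|\le a$. Also put

$$a_*(\lambda)=\min_{z>0}\{z+\lambda\hat\kappa(z)\}.$$

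**Theorem 10.** *Under Assumption 1, for all $l\ge1$, $\sigma\ge0$, and $\rho>0$,*

$$\tfrac15\beta(\lambda_2)\le\mathcal M(G)\le a_*(\lambda_2)\le2\beta(\lambda_2).\tag{13}$$

*If $B=aI_l$ with $a\ge a_*(\lambda_2)$, some solution diverges exponentially.*

*Proof.* Write $\beta=\beta(\lambda_2)$ and suppose that $\|B\|\le\beta/5$. Then (7) holds with $Q=I_l$, $\alpha=\beta/4$, and $\delta=\beta/20$. Since $r=1$ and $b\le\beta/5$,

$$\Theta\le\tfrac34+\tfrac18+\tfrac1{40}<1.$$

Theorem 6 gives the first inequality.

Now let $B=aI_l$ with $a\ge a_*(\lambda_2)$. Choose $z>0$ such that $z+\lambda_2\hat\kappa(z)=a$. Then

$$\xi=e^{zt}(1,0,\dots,0)^T,\qquad w=\frac{\lambda_2e^{zt}}z,\qquad v=\frac{\lambda_2e^{zt}}{z+\nu}$$

solve (12) with $f=\lambda_2\hat\kappa(z)\xi$. Lemma 9 gives the second inequality and the divergence. The third inequality follows by taking $z=\beta$ in the definition of $a_*$. □

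**Remark 11.** Equation (5) implies the four estimates

$$\beta^2\ge\theta\lambda,\qquad \beta(\beta+\nu)\ge\lambda,\qquad \beta^2\le\lambda,\qquad \beta^2\le\theta\lambda+\lambda\beta/\nu.$$

Hence, up to absolute constant factors, $\mathcal M(G)$ equals

$$\max\left\{\sqrt{\frac{\rho\lambda_2}{\rho+\sigma}},\ \min\Big\{\sqrt{\lambda_2},\ \frac{\lambda_2}{\rho+\sigma}\Big\}\right\}.$$

Damping was introduced in [8] to reduce the gains, and this formula gives its cost. For a fixed graph and fixed $\rho$, the margin is of order $\sigma^{-1/2}$ as $\sigma\to\infty$.

We now allow an arbitrary feedback matrix.

**Theorem 12.** *Suppose that one of the following holds:*

*(a) $B$ has an eigenvalue with positive real part;*

*(b) $(B,C)$ is a single-input chain of $n\ge3$ integrators.*

*Then, for every $P$, $\sigma\ge0$, and $\rho>0$, there is $\lambda_0>0$ such that the protocol synchronizes no connected graph with $\lambda_2<\lambda_0$. In particular, it fails on all sufficiently long paths.*

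*Proof.* By Lemma 9, it suffices to find a solution of (12) with $\xi\not\to0$ for every small $\lambda$.

*Case (a).* We use the classical small-gain argument for instability. Choose $\gamma>0$ smaller than the largest real part of an eigenvalue of $B$ and different from all such real parts. Solving Lyapunov equations on the two spectral subspaces of $B-\gamma I$ gives a symmetric $R$ with

$$R(B-\gamma I)+(B-\gamma I)^TR\ge I$$

and a vector $\xi_0$ with $\xi_0^TR\xi_0>0$.

Start from $\xi_0$ with zero gains, and put $\bar\xi=e^{-\gamma t}\xi$ and $\bar f=e^{-\gamma t}f$. Young's convolution inequality gives

$$\|\bar f\|_{L^2(0,T)}\le q\lambda\hat\kappa(\gamma)\|P\|\,\|\bar\xi\|_{L^2(0,T)}.$$

Consequently,

$$\bar\xi(T)^TR\bar\xi(T)-\xi_0^TR\xi_0\ge\big(1-2q\lambda\hat\kappa(\gamma)\|RC\|\,\|P\|\big)\int_0^T\|\bar\xi\|^2.$$

The right-hand side is nonnegative for small $\lambda$. Then $\|\xi\|$ grows at least as fast as a positive multiple of $e^{\gamma t}$.

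*Case (b).* Write $\xi=(\xi_0,\dots,\xi_{n-1})^T$, so that $\dot\xi_k=\xi_{k+1}$ for $k<n-1$ and $\dot\xi_{n-1}=-f$. Write $P=(\pi_0,\dots,\pi_{n-1})$ and $\pi(z)=\sum_k\pi_kz^k$.

If $\pi_0=0$, then $\xi=(1,0,\dots,0)^T$ with zero gains is a constant solution.

If $\pi_0<0$ and $\lambda$ is small, the function $z^n+\lambda\hat\kappa(z)\pi(z)$ is negative near $0$ and positive at $1$. A root $z\in(0,1)$ gives the solution $\xi_k=z^ke^{zt}$, with exponential gains as in Theorem 10.

Assume now that $\pi_0>0$. We follow the successive swings of the solution, in the spirit of the constant-gain results [9, 10]. The new difficulty is that the gain grows along with the swings.

*Step 1: rescaling.* Put $\varepsilon=(\lambda\theta\pi_0)^{1/(n+1)}$ and

$$\tau=\varepsilon t,\qquad x_k=\varepsilon^{-k}\xi_k,\qquad u=\theta\varepsilon^{-n}w,\qquad \bar v=(1-\theta)\varepsilon^{-n}v.$$

Let $x^\varepsilon=x_0+\sum_{k\ge1}(\pi_k/\pi_0)\varepsilon^kx_k$. With primes denoting $d/d\tau$, system (12) becomes

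$$\begin{gathered}x_k'=x_{k+1}\ \ (k<n-1),\qquad x_{n-1}'\in-(u+\bar v)\operatorname{Sgn}(x^\varepsilon),\\ u'=|x^\varepsilon|,\qquad \bar v'=\frac{1-\theta}\theta|x^\varepsilon|-\frac\nu\varepsilon\bar v.\end{gathered}\tag{14}$$

Its limit system is

$$x_k'=x_{k+1}\ \ (k<n-1),\qquad x_{n-1}'\in-u\operatorname{Sgn}(x_0),\qquad u'=|x_0|.\tag{15}$$

For a constant $c>0$ to be chosen, define the closed cone

$$\mathcal C=\{(x,u):x_k\ge0\text{ for all }k,\ \ 0\le cu\le x_{n-1}\}.$$

*Step 2: one swing of the limit system.* We claim that, for a suitable $c$, each solution of (15) starting in $\mathcal C\setminus\{0\}$ has a time $\tau_1>0$ such that

$$(-x(\tau_1),u(\tau_1))\in\operatorname{int}\mathcal C,\qquad |x_{n-1}(\tau_1)|>\tfrac32x_{n-1}(0).\tag{16}$$

Since $x(0)\ne0$, the polynomial $h(\tau)=\sum_kx_k(0)\tau^k/k!$ is nonzero, and its coefficients are nonnegative. Hence $x_0>0$ on a maximal interval $(0,T)$. On this interval,

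$$x_0(\tau)=h(\tau)-\int_0^\tau\frac{(\tau-t)^{n-1}}{(n-1)!}u(t)\,dt.\tag{17}$$

First we bound $T$. If $T>1$, then $x_0(\tau)\ge h(1)\tau^{n-1}-u(1)$ on $[0,1]$. Integration gives $u(1)\ge h(1)/(2n)$. For $1\le\tau<T$, equation (17) gives

$$h(1)\tau^{n-1}\ge h(\tau)\ge u(1)(\tau-1)^n/n!.$$

Thus $T\le T_n$ for a constant $T_n$ depending only on $n$.

Next we determine the signs at time $T$. On $(0,T)$ we have $x_{n-1}'=-u<0$. By downward induction on $k$, once $x_k$ is negative it stays negative up to time $T$. Indeed, $x_k(0)\ge0$, so $x_k$ can become negative only after its derivative has done so. Since $x_0$ returns to zero, $x_1$ is negative somewhere, and hence at $T$. Repeating this argument shows that $x_1(T),\dots,x_{n-1}(T)$ are all negative.

Put $b_0=x_{n-1}(0)$, $U=\int_0^Tu>0$, and $b_1=-x_{n-1}(T)=U-b_0$. The function $u$ increases while $(T-t)^{n-1}$ decreases. So (17) and Chebyshev's integral inequality give

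$$\frac{b_0T^{n-1}}{(n-1)!}\le h(T)\le\frac{T^{n-1}}{n!}U.$$

Therefore $U\ge nb_0$, and

$$b_1\ge(n-1)b_0\ge2b_0,\qquad b_1\ge\tfrac23U>0.\tag{18}$$

We also have $u(T)-u(0)\le Th(T)\le T^nU/n!$. There are two possibilities.

- If $T\le1$, then $u(T)-u(0)\le u(T)/6$. Hence $cu(T)\le\frac65cu(0)\le\frac65b_0<b_1$.
- If $T>1$, then $u(0)\le U$, so $u(T)\le(1+T_n^n)U$. Taking $c=1/(2+2T_n^n)$ gives $cu(T)\le U/2<b_1$.

Any $\tau_1$ slightly larger than $T$ now satisfies (16).

*Step 3: small positive $\varepsilon$.* Call a state of (14) *good* if

$$(x,u)\in\mathcal C\setminus\{0\},\qquad 0\le\bar v\le\sqrt\varepsilon\,\|(x,u)\|.$$

We claim that, for small $\varepsilon$, every solution starting at a good state later reaches a state that is good after the reflection $x\mapsto-x$, with $|x_{n-1}|$ multiplied by at least $3/2$.

Otherwise there are counterexamples with $\varepsilon\to0$. By homogeneity, we may take $\|(x(0),u(0))\|=1$. On each bounded time interval, Gronwall's inequality bounds these solutions uniformly. The functions $(x,u)$ are then uniformly Lipschitz, and

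$$\bar v(\tau)\le\sqrt\varepsilon\,e^{-\nu\tau/\varepsilon}+O(\varepsilon).$$

By the Arzelà–Ascoli theorem and Lemma 3, a subsequence converges locally uniformly to a solution of (15) starting in $\mathcal C\setminus\{0\}$. At its time $\tau_1$, the strict conditions (16) hold for all late members of the subsequence, and $\bar v(\tau_1)=O(\varepsilon)$. This is a contradiction.

Finally, start with $x_{n-1}>0$ and all other variables zero. System (14) is invariant under the reflection, so the claim can be iterated. Thus $x_{n-1}$ is unbounded. □

**Remark 13.** Theorems 6, 10, and 12 also hold, with the same thresholds, for the edge-based algorithm of [8] when its linear term is deleted. Let $D$ be the incidence matrix and $M=I_m-\mathbf 1\mathbf 1^T/m$. In Section 4, take $e=(M\otimes Q^{1/2})y$, $x=(M\otimes P)y$, and $s=(D^T\otimes I_q)x$, and write $(M\otimes I_q)\psi=(D\otimes I_q)d$ with $d$ bounded. In Lemma 9, give the edge $(i,j)$ the gain $|\phi_i-\phi_j|\zeta/\lambda$. The remaining steps are unchanged. Thus the linear term is needed for unstable agents on poorly connected graphs, and it can be omitted on sufficiently well-connected ones.

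## 6. An Example

The upper bound in (13) comes from a single mode, so one might expect that $\mathcal M(G)=a_*(\lambda_2)$. This is false. Let $\sigma=0$, so that $a_*(\lambda)=2\sqrt\lambda$, and take scalar agents with $B=a$, $C=P=1$, and $\psi=0$.

If $0<a<2\sqrt{\lambda_2}$, every single-mode solution from Lemma 9 reaches consensus in finite time. Indeed, while $\xi\ne0$, it satisfies the oscillatory equation $\ddot\xi-a\dot\xi+\lambda\xi=0$. It therefore reaches zero, and the positive gain then holds it there.

Let $G_m$, $m\ge5$, be the complete graph with the four edges between $\{1,2\}$ and $\{3,4\}$ removed. The removed edges form a 4-cycle, whose largest Laplacian eigenvalue is $4$. Hence $\lambda_2=m-4$.

**Theorem 14.** *For every sufficiently large $k$, there is $m_0$ with the following property. If $m\ge m_0$ and $a=2\sqrt{\lambda_2+1-k}$, the undamped scalar protocol on $G_m$ has a solution with unbounded disagreement. In particular, $\mathcal M(G_m)<a_*(\lambda_2)$ for $l=1$ and $\sigma=0$.*

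*Proof.* Take $y_3=-y_1$, $y_4=-y_2$, $\zeta_3=\zeta_1$, $\zeta_4=\zeta_2$, and $y_i=\zeta_i=0$ for $i\ge5$. With $N=m-3$, we have $s_1=Ny_1-y_2$ and $s_2=Ny_2-y_1$. Multiplying time and the gains by $\sqrt N$ reduces the network to

$$\dot s_1=2cs_1-f_1+\epsilon f_2,\qquad \dot s_2=2cs_2-f_2+\epsilon f_1,\qquad\dot\zeta_i=|s_i|,\tag{19}$$

where $f_i\in\zeta_i\operatorname{Sgn}(s_i)$, $\epsilon=1/N$, $\omega=\sqrt{k\epsilon}$, and $c=\sqrt{1-\omega^2}$.

Call a state *ready* with amplitude $A>0$ if, possibly after exchanging the indices 1 and 2,

$$s_1=A,\qquad s_2=0,\qquad\zeta_2=\epsilon\zeta_1,\qquad(1-\epsilon^2)\zeta_1=(c-\omega\chi)A\tag{20}$$

for some $\chi\in[0,1]$. Such states exist for small $\epsilon$. We show that each ready state leads to another with at least twice the amplitude. By homogeneity, take $A=1$.

*Stage 1: both agents are active.* Take $f_i=\zeta_i$, and write

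$$s_1=e^{ct}U(\omega t),\qquad s_2=k^{-1}e^{ct}Z(\omega t).$$

Differentiating (19) and using (20), we get

$$U''+U=k^{-2}Z,\qquad Z''+Z=U,\qquad(U,U',Z,Z')(0)=(1,\chi,0,0).$$

This system does not involve $\epsilon$. In the limit $k\to\infty$, we have $U(\tau)=\sin(\tau_0-\tau)/\sin\tau_0$, where $\cot\tau_0=-\chi$ and $\tau_0\in[\pi/2,3\pi/4]$. In this limit,

$$Z(\tau_0)=\frac{\tau_0-\sin\tau_0\cos\tau_0}{2\sin\tau_0}\ge\frac\pi4,\qquad \frac{Z'(\tau_0)}{Z(\tau_0)}=\frac{\sin^2\tau_0}{\tau_0-\sin\tau_0\cos\tau_0}\in\Big[\frac16,\frac23\Big].$$

The convergence is uniform in $\chi$, and the zero of $U$ is simple. Hence, for every sufficiently large fixed $k$, the first zero $\tau_0$ of $U$ satisfies

$$1\le\tau_0\le3,\qquad -2\le U'(\tau_0)<0,\qquad Z(\tau_0)\ge\tfrac12,\qquad \frac{Z'(\tau_0)}{Z(\tau_0)}\in\Big[\frac18,\frac34\Big].\tag{21}$$

Since $\tau_0<\pi$, the function $Z(\tau)=\int_0^\tau\sin(\tau-t)U(t)\,dt$ is positive on $(0,\tau_0]$. So the choice $f_i=\zeta_i$ is admissible until $T=\tau_0/\omega$.

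At time $T$, put $A_1=s_2(T)$ and $\Delta=\zeta_1-\epsilon\zeta_2=-\dot s_1(T^-)$. By (21),

$$A_1\ge\frac{e^{c/\omega}}{2k},\qquad 0<\Delta\le4k\omega A_1.\tag{22}$$

*Stage 2: agent 1 slides.* Keep $s_1=0$ by taking $f_2=\zeta_2$ and $f_1=\epsilon\zeta_2$. This is admissible while $s_2>0$ and $\epsilon\zeta_2\le\zeta_1$. At time $T$, the derivative $\dot s_2$ jumps by $-\epsilon\Delta$. Thus $s_2(T+t)=A_1e^{ct}Y(\omega t)$, where

$$Y''+(1-\epsilon/k)Y=0,\qquad Y(0)=1,\qquad Y'(0)=\frac{Z'(\tau_0)}{Z(\tau_0)}-\frac{\epsilon\Delta}{\omega A_1}.$$

By (22), the last term is at most $4k\epsilon$. For small $\epsilon$, we therefore have $Y'(0)\ge0$ and $Y\ge1/2$ on $[0,1]$.

The gain $\zeta_1$ is constant in this stage. So the stage ends after the time $t_2$ for which $\epsilon\int_0^{t_2}s_2(T+t)\,dt=\Delta$. For $t\le\min\{t_2,1/\omega\}$, estimate (22) gives

$$e^{ct}\le1+8k\omega/\epsilon.$$

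It follows that $t_2=O(\log(1/\epsilon))$, and so $\omega t_2\to0$ as $\epsilon\to0$, uniformly in $\chi$.

At the end of the stage, $s_1=0$ and $\zeta_1=\epsilon\zeta_2$. By (19), we also have $(1-\epsilon^2)\zeta_2=(c-\omega\chi')s_2$, where

$$\chi'=\frac{Y'(\omega t_2)}{Y(\omega t_2)}=\frac{Z'(\tau_0)}{Z(\tau_0)}+o(1).$$

By (21), $\chi'\in[0,1]$ for small $\epsilon$. The state is therefore ready, with the indices exchanged. Its amplitude is at least $A_1/2\ge e^{c/\omega}/(4k)$, which exceeds $2$ for small $\epsilon$.

Each cycle lasts at least $1/\omega$, so the cycles concatenate to an unbounded solution on $[0,\infty)$. This is a Filippov solution: away from consensus, the vanishing $s_i$ are independent linear forms, so all their sign patterns occur nearby. □

## 7. Conclusion

The Hurwitz hypothesis of the node-based adaptive signum protocol can be replaced by stabilizability and a lower bound on the algebraic connectivity. For identity input and feedback matrices, the resulting margin is known within a factor of ten on every connected undirected graph and for all common damping parameters. Without information on the graph, the protocol extends neither to exponentially unstable agents nor to chains of three or more integrators.

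Two questions remain open. The first is the full classification of agents with eigenvalues on the imaginary axis. This includes double integrators, for which the growth factor $n-1$ in (18) equals one. The second is the exact value of $\mathcal M(G)$, which by Theorem 14 is not always the single-mode threshold.

## References

[1] Z. Li, W. Ren, X. Liu, and M. Fu, "Consensus of multi-agent systems with general linear and Lipschitz nonlinear dynamics using distributed adaptive protocols," *IEEE Transactions on Automatic Control*, vol. 58, no. 7, pp. 1786–1791, 2013.

[2] Z. Li, G. Wen, Z. Duan, and W. Ren, "Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, no. 4, pp. 1152–1157, 2015.

[3] Z. Li, X. Liu, W. Ren, and L. Xie, "Distributed tracking control for linear multiagent systems with a leader of bounded unknown input," *IEEE Transactions on Automatic Control*, vol. 58, no. 2, pp. 518–523, 2013.

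[4] P. Lin, W. Ren, and J. A. Farrell, "Distributed continuous-time optimization: nonuniform gradient gains, finite-time convergence, and convex constraint set," *IEEE Transactions on Automatic Control*, vol. 62, no. 5, pp. 2239–2253, 2017.

[5] Y. Zhao, Y. Liu, G. Wen, and G. Chen, "Distributed optimization for linear multiagent systems: edge- and node-based adaptive designs," *IEEE Transactions on Automatic Control*, vol. 62, no. 7, pp. 3602–3609, 2017.

[6] Z. Zuo, R. Ke, and Q.-L. Han, "Fully distributed adaptive practical fixed-time consensus protocols for multi-agent systems," *Automatica*, vol. 157, Article 111248, 2023.

[7] A. A. Stoorvogel, A. Saberi, and D. Nojavanzadeh, "Scale-free delta-level coherent output synchronization of multi-agent systems with adaptive protocols and bounded disturbances," arXiv:2602.10523, 2026.

[8] S. Liu, H. Jiang, L. Zhang, and X. Mei, "Distributed adaptive optimization for generalized linear multiagent systems," *Discrete Dynamics in Nature and Society*, vol. 2019, Article ID 9181093, 2019.

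[9] A. T. Fuller, "In-the-large stability of relay and saturating control systems with linear controllers," *International Journal of Control*, vol. 10, no. 4, pp. 457–480, 1969.

[10] H. J. Sussmann and Y. Yang, "On the stabilizability of multiple integrators by means of bounded feedback controls," in *Proceedings of the 30th IEEE Conference on Decision and Control*, pp. 70–72, 1991.

[11] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," *Automatica*, vol. 153, Article 111046, 2023.

[12] S. Roy, S. Baldi, and L. M. Fridman, "On adaptive sliding mode control without a priori bounded uncertainty," *Automatica*, vol. 111, Article 108650, 2020.

[13] S. Sastry, *Nonlinear Systems: Analysis, Stability, and Control*, Springer, New York, NY, USA, 1999.

[14] J.-P. Aubin and A. Cellina, *Differential Inclusions: Set-Valued Maps and Viability Theory*, Springer, Berlin, Germany, 1984.
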